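# Entropic Causal Inference: Identifiability Ends at $\frac32\log n$ Bits of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the entropic causal model, a categorical effect is a random function of a categorical cause and an exogenous variable $E$ of limited entropy. For variables with $n$ states, Compton et al. proved that the causal direction is identifiable when $H(E)=O(1)$, and later when $H(E)=o(\log\log n)$. The conjecture that motivated their work reaches $\log n+O(1)$. These statements concern rules that compare entropies. We ask how much exogenous entropy it takes to hide the direction from *every* rule, and show that the answer is $\frac32\log n$. If $H(E)\le\frac32\log n-\omega(1)$, an explicit test finds the direction from $n^{5/2}$ samples, whatever the distribution of $E$. If $\frac32\log n+\omega(1)$ bits are allowed, the worst-case error of every method tends to $1/2$, even when the joint distribution is known exactly. To prove this, we construct one fixed noise distribution whose random mechanisms imitate a Dirichlet prior.

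## 1 Introduction

Any joint distribution of two variables can be explained by $X\to Y$ and also by $Y\to X$. Choosing between the two from observational data therefore requires an assumption. For categorical variables, entropic causal inference [1, 2] assumes that $Y=f(X,E)$, where the exogenous variable $E$ has small entropy. It then seeks guarantees for most functions $f$.

Compton, Kocaoglu, Greenewald and Katz [1] gave the first such guarantee for Shannon entropy. When $H(E)$ is constant, every model in the reverse direction needs more exogenous entropy than the true one. Their simulations suggest that this comparison keeps working until $H(E)$ approaches $\log n$. However, the failure of one comparison would not mean that the data have lost the direction. So *at what exogenous entropy does the causal direction disappear from the joint distribution?*

The following heuristic points to the answer. Let $q=\sum_k p(E=k)^2$, so that $q\ge2^{-H(E)}$. Each conditional $p(Y|x)$ arises from throwing the *same* weighted balls, the states of $E$, into $n$ bins. Its squared length varies with $x$ only through collisions, which contribute a variance of order $q^2/n$. In the reverse direction, different conditionals contain different balls, which typically adds a variance of order $q^3$. The relative excess is $nq$. With $n$ conditionals, a variance can be measured to relative accuracy $n^{-1/2}$. The excess should therefore be visible when $q\gg n^{-3/2}$.

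Two things need proof. No choice of $p(X)$ and $p(E)$ may cancel the asymmetry below this threshold, and no other statistic may reveal the direction above it. Our contributions are as follows.

- We give a test that identifies the direction whenever $H(E)\le\frac32\log n-\omega(1)$. To our knowledge, the largest entropy covered by a published guarantee in this model is $o(\log\log n)$ [3].
- We prove that every method has worst-case error at least $\frac12-O(n^{3/2}2^{-h})$ when entropy $h$ is allowed. This locates the threshold within a window of constant width.
- We show that a fixed set of weighted balls can reproduce a high-dimensional Dirichlet distribution in Hellinger distance.

**Notation:** Logarithms are base 2, $[n]=\{1,\dots,n\}$, and limits are as $n\to\infty$. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ if also $B\lesssim A$. The Euclidean norm is $\|\cdot\|$, the $L^r$ norm of a random variable is $\|\cdot\|_r$, and $\mathbf 1_y$ is the $y$-th unit vector. The Hellinger distance is $d_H=(\int(\sqrt{p}-\sqrt{p'})^2)^{1/2}$. A distance between random variables means the distance between their laws.

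## 2 Related Work

Kocaoglu et al. [2] introduced the framework and proved identifiability for generic models in which $E$ has few states. They conjectured that comparing total entropies succeeds for random noise distributions with $H(E)\le\log n+O(1)$. The result of [1] covers constant entropy, with $O(n^2\log n)$ samples for its conditional entropy criterion. In [3], identifiability is extended to entropy $o(\log\log n)$, to less uniform causes, and to graphs. These works do not give a converse for arbitrary methods. See [4] for a recent survey.

The uniform channel model [5] assumes that the causal conditionals are permutations of each other, which is close in spirit to the heuristic above. Acharya et al. [6] give tight sample bounds for orienting a pair when interventions are available.

Bayesian approaches compare the priors that the two directions induce on joint distributions [7, 8]. It is classical that a symmetric Dirichlet prior on the whole table makes the directions indistinguishable. This is the likelihood equivalence of Heckerman, Geiger and Chickering [9], and our converse starts from it. The difficulty is that the entropic model must use the same noise weights for every value of the cause. We overcome it using three known techniques: Lindeberg replacement [10], the $\chi^2$ formula for Gaussian mixtures [11], and moment matching by quadrature [12]. Our test is calibrated by the classical sign-flip argument.

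## 3 Identifiability Below the Threshold

We use the generative model of [1]. Let $X,Y\in[n]$, and let $E$ be independent of $X$, with finitely or countably many states of probabilities $e_k$. Let $Y=f(X,E)$, where the values $f(x,k)$ are independent and uniform on $[n]$. The function is drawn once, and the samples are then i.i.d. The model $Y\to X$ is obtained by exchanging the two variables. All error probabilities include the draw of $f$.

The condition on the cause in [1] is the following.

**Assumption 1** ($(\rho,d)$-uniformity)**.** *At least $dn$ states of the cause have probability in $[\frac1{\sqrt\rho\,n},\frac{\sqrt\rho}{n}]$.*

Our test needs only a lower bound.

**Assumption 2** ($(d,\kappa)$-support)**.** *At least $dn$ states of the cause have probability at least $\frac1{\kappa n}$.*

Assumption 1 gives $\kappa=\sqrt\rho$. The weaker condition of [3] is the case $\kappa=O(\log n)$.

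**The Swap Test:** If $Y$ causes $X$, then exchanging two labels of $X$ for just one value of $Y$ does not change the law of the mechanism. We measure how strongly the data violate this symmetry.

Given $N$ samples, let $N_{xy}$ be the number equal to $(x,y)$, and put $\ell=\lfloor N/(\kappa n)\rfloor$. Pair the states of $X$ uniformly at random, leaving one out if $n$ is odd. Retain a pair $\{x,x'\}$ if the number $L$ of samples with $X\in\{x,x'\}$ is at least $\ell$. For each retained pair, define
$$\delta_y=\frac{N_{xy}-N_{x'y}}L,\qquad s_y=\frac{N_{xy}+N_{x'y}}L-\frac1n,$$
$$\phi_1(y)=\delta_y,\qquad\phi_2(y)=\delta_ys_y,\qquad\phi_3(y)=\delta_y\Big(s_y^2-\frac{\|s\|^2}n\Big),$$
$$T_{ab}=\sum_{y\ne y'}\phi_a(y)\phi_b(y'),\qquad W_{ab}=\|\phi_a\|^2\|\phi_b\|^2 .$$
Let $\mathcal I=\{(1,1),(1,2),(2,2),(1,3)\}$. With sums over retained pairs and $0/0=0$, set
$$\mathrm{Score}(Y\to X)=\max_{(a,b)\in\mathcal I}\frac{|\sum T_{ab}|}{(\sum W_{ab})^{1/2}}.$$
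Define $\mathrm{Score}(X\to Y)$ symmetrically, and output the direction with the smaller score. The test uses no information about $E$ and takes $O(N+n^2)$ operations.

**Theorem 1** (Identifiability)**.** *Fix $d>0$, and let the cause satisfy Assumption 2 with $1\le\kappa\le n$. Let $E$ be any variable with $H(E)\le h$. If*
$$\frac{2^h}{n^{3/2}}\to0\qquad\text{and}\qquad\frac{N}{n\,2^h\,\kappa\log^2(2\kappa)}\to\infty,$$
*then the error probability of the swap test tends to $0$, uniformly over these distributions of the cause and of $E$.*

By Markov's inequality, the test then succeeds with high probability for all but a vanishing fraction of functions $f$. The proof of [1, Corollary 1] verifies Assumption 1 in three settings, which gives the following.

**Corollary 1.** *Suppose that the distribution of the cause (a) has bounded ratios, or (b) is drawn uniformly from the simplex, or (c) has entropy $\log n-O(1)$. If $H(E)\le\frac32\log n-\omega(1)$, then $\omega(n2^{H(E)})$ samples identify the direction with high probability.*

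In particular, $\omega(n^2)$ samples suffice throughout the noise range of the conjecture in [2].

**Proof Sketch of Theorem 1.** Appendix A contains the full proof.

1. In the true direction, the entries of $\delta$ have independent random signs, so the score is bounded in probability.
2. In the wrong direction, the means of the four statistics are explicit in the power sums of $p(E)$ and the imbalances of the pairs.
3. If these means are comparable to the fluctuations, four algebraic equations hold up to small relative error. This is where $\frac32$ enters.
4. The equations force almost all pairs to be extremely unbalanced, which Assumption 2 rules out.

## 4 Non-Identifiability Above the Threshold

Fix $\rho>1$ and $0<d\le1$. Let $R_N(n,h)$ be the minimax error probability of a possibly randomized method with $N$ samples. The worst case is over both directions, all causes satisfying Assumption 1, and all $E$ with $H(E)\le h$. Let $R_\infty(n,h)$ be the same quantity for methods that receive the exact table $p(x,y)$. Such methods can simulate samples, so $R_\infty\le R_N\le\frac12$.

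**Theorem 2** (Non-identifiability)**.** *There is $C=C(\rho)$ such that, for all sufficiently large $n$ and all $h\ge0$,*
$$R_\infty(n,h)\ge\frac12-C\,\frac{n^{3/2}}{2^h}.$$
*For every finite $N$, the same bound holds for $R_N$ even if $E$ must have finitely many states.*

Theorems 1 and 2 together answer our question.

**Corollary 2** (Sharp threshold)**.** *Let $n^{5/2}\le N\le\infty$ and $h\ge0$. Then*
$$R_N(n,h)\to\begin{cases}0&\text{if }h-\frac32\log n\to-\infty,\\[2pt] \frac12&\text{if }h-\frac32\log n\to+\infty.\end{cases}$$

The main ingredient of Theorem 2 concerns a single conditional distribution.

**Theorem 3** (Fixed weights imitate a Dirichlet vector)**.** *There are absolute constants $C_0,n_0$ with the following property. For $n\ge n_0$ and $\lambda\ge\sqrt n$, there is a deterministic distribution $(e_k)_{k\ge1}$ of entropy at most $\log(n\lambda)+C_0$ such that*
$$d_H\Big(\sum_ke_k\mathbf 1_{Y_k},\ \mathrm{Dir}(\lambda,\dots,\lambda)\Big)\le\frac{C_0}\lambda,$$
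*where the $Y_k$ are independent and uniform on $[n]$.*

**Proof Sketch of Theorems 2 and 3.** Appendices C and D contain the full proofs.

1. After subtracting the coordinate average, a scaled Dirichlet vector is close to a vector of independent Gamma variables.
2. Most of this vector can be produced by Poisson numbers of balls. The remainder is a smaller Gamma vector with twice the shape parameter.
3. The remainder is smooth enough to hide the replacement of the Poisson numbers by fixed numbers.
4. Repeat on the remainder. The errors decay geometrically, and the entropy increases by only a constant.
5. With $n$ independent conditionals, the table is within $O(\sqrt n/\lambda)$ of a law that is invariant under transposition.

## 5 Discussion

Our threshold belongs to the generative model of [1], and the swap test relies on the symmetry of its random function. We do not prove the entropy inequality conjectured in [2]. We do show that, under Assumption 1, any failure of an entropy comparison below the threshold is avoidable.

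Theorem 2 is a worst-case statement. Its hard causes are nearly uniform, with fluctuations that resemble those of an effect. Particular distributions of the cause may remain identifiable with more noise. The version for exact tables uses infinitely many noise states, so it does not conflict with the cardinality result of [2]. Finally, we do not claim that the sample size in Theorem 1 is optimal.

## 6 Conclusion

We determined how much exogenous entropy the entropic causal model can tolerate. Below $\frac32\log n$ bits, four simple statistics recover the direction from polynomially many samples. Above it, even the exact joint distribution can fail to reveal the direction.

# Supplementary Material

## A Proof of Theorem 1

By symmetry, suppose that $X\to Y$. Consider any sequence of models satisfying the hypotheses. Put $q_j=\sum_ke_k^j$ and $q=q_2$. Jensen's inequality gives $q\ge2^{-h}$, so
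$$\gamma:=\frac1{\ell q}+\frac1{n^{3/2}q}+\frac1{(n^2q)^{1/4}}\to0,\qquad \frac{\ell}{\log^2(2\kappa)}\to\infty.\tag{1}$$
The sequence $q_j$ is log-convex with $q_1=1$. This and the monotonicity of $\ell_p$ norms give
$$q\,q_j\le q_{j+1},\qquad q_iq_j\le q_{i+j-1},\qquad q_j\le q_i^{j/i}\quad(j\ge i).\tag{2}$$

**Step 1. The true direction has a bounded score.** Here the test pairs the states of $Y$. Fix the pairing. For any $x$ and any pair $\{y,y'\}$, exchanging the outputs $y,y'$ of $f(x,\cdot)$ preserves the law of $f$. It exchanges $N_{xy}$ and $N_{xy'}$, so it flips one entry of one vector $\delta$. The retained pairs and all vectors $s$ are unchanged.

We may therefore multiply all entries of all vectors $\delta$ by independent uniform signs without changing the law of the score. Averaging $(\sum T_{ab})^2$ over these signs gives
$$\sum_{\text{pairs}}\ \sum_{x<x'}\big(\phi_a(x)\phi_b(x')+\phi_a(x')\phi_b(x)\big)^2\le2\sum_{\text{pairs}}W_{ab}.$$
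Hence $\mathbb E\,\mathrm{Score}(X\to Y)^2\le8$. It remains to show that $\mathrm{Score}(Y\to X)\to\infty$ in probability.

**Step 2. Many retained pairs are balanced.** From now on the test pairs the states of $X$. The imbalance of a retained pair is
$$\eta=\frac{p(x)-p(x')}{p(x)+p(x')}.$$
Let $J$ be the number of retained pairs, and let a bar denote an average over them. Put $\alpha=\overline{\eta^2}$ and $\beta=\overline{\eta^4}\ge\alpha^2$.

At least $dn/2$ states have probability in $[\frac1{\kappa n},\frac2{dn}]$. Divide them into $O(\log2\kappa)$ classes, within which probabilities differ by a factor of at most 2. The expected number of pairs formed from these states is $\Omega(n)$. By Cauchy–Schwarz, the expected number lying within a class is $\Omega(n/\log2\kappa)$. Both counts have variance $O(n)$, because two disjoint pairs occur together with probability $1+O(1/n)$ times the product of their probabilities.

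Each such pair expects at least $2\ell$ samples, so it is discarded with probability $O(1/\ell)$. A pair within a class has $|\eta|\le\frac13$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
$$J\ge cn,\qquad1-\alpha\ge c/\log(2\kappa),\tag{3}$$
where $c=c(d)>0$.

Condition on a pairing and on pair totals $L$ that satisfy (3). These do not depend on $f$. Different pairs use disjoint values of $f$, so their statistics are now independent.

**Step 3. Moments for one pair.** Within $\{x,x'\}$, regard each value of $(X,E)$ as a ball $k$. Its weight $t_k$ is its conditional probability, which has the form $\frac{1\pm\eta}2e_i$. Its sign $\sigma_k$ is $+1$ for $x$ and $-1$ for $x'$. Define
$$\mu_j=\sum_kt_k^j,\qquad\nu_j=\sum_k\sigma_kt_k^j,\qquad\Delta_{ab}=\nu_a\nu_b-\mu_{a+b},\qquad B_j=q_j+n^{1-j/2}q^{j/2}.$$

**Lemma 1.** *Suppose that $Lq\ge1$ and $n^2q\ge1$, and put $\Lambda=1+\eta^2/q$. For $(a,b)\in\mathcal I$,*
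$$|\mathbb ET_{ab}-\Delta_{ab}|\lesssim\Big(\frac1n+\frac1{Lq}+\frac1{n^2q}\Big)\Lambda\,q_{a+b},\qquad\operatorname{Var}T_{ab}+\mathbb EW_{ab}\lesssim\Lambda B_{2a}B_{2b}.$$

The proof is in Appendix B. Expanding the powers of $(1\pm\eta)/2$ gives
$$\begin{aligned}\overline\Delta_{11}&=\alpha-q\,\tfrac{1+\alpha}2,&\overline\Delta_{22}&=q^2\alpha-q_4\tfrac{1+6\alpha+\beta}8,\\ \overline\Delta_{12}&=q\alpha-q_3\tfrac{1+3\alpha}4,\qquad&\overline\Delta_{13}&=q_3\tfrac{3\alpha+\beta}4-q_4\tfrac{1+6\alpha+\beta}8.\end{aligned}$$

Put $w_{ab}^2=(1+\alpha/q)B_{2a}B_{2b}/n$. By Lemma 1 and (3), both $\overline T_{ab}-\mathbb E\overline T_{ab}$ and $J^{-1}(\sum W_{ab})^{1/2}$ have $L^2$ norm $O(w_{ab})$. It therefore suffices to prove that, uniformly over outcomes satisfying (3),
$$\max_{(a,b)\in\mathcal I}|\mathbb E\overline T_{ab}|/w_{ab}\to\infty.\tag{4}$$

**Step 4. The four means cannot all be small.** If (4) fails, then along a subsequence,
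$$|\overline\Delta_{ab}|\lesssim w_{ab}+\gamma(1+\alpha/q)\,q_{a+b}\qquad\text{for all }(a,b)\in\mathcal I.$$
Write $A\approx B$ for $A=(1+O(\gamma))B$, and note that $n^{-1/2}\le\gamma$.

First, $w_{11}\lesssim\gamma(q+\alpha)$. It follows that
$$\alpha\approx q(1+\alpha)/2,\qquad\text{and so}\qquad\alpha\asymp q.\tag{5}$$
Next, since $q_4\ge q^3$, we have $w_{22}\lesssim q_4n^{-1/2}+q^2n^{-3/2}\lesssim\gamma q_4$. Thus
$$q^2\alpha\approx q_4(1+6\alpha+\beta)/8.\tag{6}$$
In particular $q_4\asymp q^3$. By (2), $q_3\asymp q^2$ and $q_6\lesssim q^{9/2}$. Consequently
$$w_{12}^2\lesssim\frac{q^4}n+\frac{q^3}{n^2}\lesssim\gamma^2q^4,\qquad w_{13}^2\lesssim\frac{q^{11/2}}n+\frac{q^4}{n^3}\lesssim\gamma^2q^6.$$
The remaining two statistics, together with (6), now give
$$q_3(1+3\alpha)/4\approx q\alpha,\qquad q_3(3\alpha+\beta)/4\approx q^2\alpha.$$
Dividing these relations and using (5), we obtain
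$$\frac{3\alpha+\beta}{1+3\alpha}\approx q\approx\frac{2\alpha}{1+\alpha}.$$
Since $\beta\ge\alpha^2$, this implies $(3+\alpha)(1+\alpha)\le2(1+3\alpha)+O(\gamma)$, that is,
$$(1-\alpha)^2\lesssim\gamma.$$
Hence $\alpha\to1$, and $q\asymp1$ by (5). But then (1) gives $\gamma\lesssim\ell^{-1}+n^{-1/2}=o(1/\log^2 2\kappa)$, contradicting (3). This proves (4) and the theorem. ∎

## B Proof of Lemma 1

We use Shao's extension of Rosenthal's inequality [13]. If $V_1,V_2,\dots$ are negatively associated, for example independent, and $r\ge2$ is fixed, then
$$\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|_r\lesssim\Big(\sum_i\mathbb EV_i^2\Big)^{1/2}+\Big(\sum_i\mathbb E|V_i|^r\Big)^{1/r}.\tag{7}$$
The bin loads of independently thrown balls with nonnegative weights are negatively associated. They remain so after applying functions that are all nondecreasing or all nonincreasing [14]. Below, $r$ is any fixed even integer.

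**Step 1. Sampling.** Let $\hat t_k$ be the unobserved frequency of ball $k$ among the $L$ samples. A hat denotes a quantity computed from $\hat t$. Write $S(j,i)$ for Stirling numbers of the second kind and $(L)_i$ for falling factorials. Since $\Delta_{ab}=\sum_{k\ne l}\sigma_k\sigma_lt_k^at_l^b$, the multinomial moment formula gives
$$\mathbb E\hat\mu_j=\sum_{i=1}^jS(j,i)\frac{(L)_i}{L^j}\mu_i,\qquad\mathbb E\hat\Delta_{ab}=\sum_{i=1}^a\sum_{j=1}^bS(a,i)S(b,j)\frac{(L)_{i+j}}{L^{a+b}}\Delta_{ij}.$$
The first formula also holds with $\nu$ in place of $\mu$.

We have $\mu_i\le q_i$ and $|\nu_i|\lesssim|\eta|q_i$. By (2), $|\Delta_{ij}|\lesssim\Lambda q_{i+j}$, and $L^{i-j}q_i\le(Lq)^{i-j}q_j$ for $i\le j$. Therefore
$$\mathbb E\hat\mu_j\lesssim q_j,\qquad|\mathbb E\hat\nu_j|\lesssim|\eta|q_j,\qquad|\mathbb E\hat\Delta_{ab}-\Delta_{ab}|\lesssim\frac{\Lambda q_{a+b}}{Lq}.\tag{8}$$
Apply (7) to the variables $\hat t_k^{\,j}$, separately for each sign. Using (2) and (8), we get
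$$\|\hat\mu_j\|_r\lesssim q_j,\qquad\|\hat\nu_j-\mathbb E\hat\nu_j\|_r\lesssim\sqrt{q_{2j}}.\tag{9}$$

**Step 2. The mean.** Let $\mathbb E_f$ denote expectation given $\hat t$. Let $f_k$ be the bin of ball $k$, and put $\chi_k(y)=\mathbb 1_{\{f_k=y\}}-1/n$. Define
$$U=\sum_{\sigma_k=1}\hat t_k\chi_k,\qquad V=\sum_{\sigma_k=-1}\hat t_k\chi_k,\qquad\xi=U-V.$$
Then $s=U+V$ and $\delta_y=\xi_y+\hat\nu_1/n$. Both $s$ and $\xi$ sum to zero. From here on, unmarked sums run over $y$. The totals $G_a=\sum\phi_a$ are
$$G_1=\hat\nu_1,\qquad G_2=\sum\xi s,\qquad G_3=\sum\xi s^2.$$
Since $T_{ab}=G_aG_b-\langle\phi_a,\phi_b\rangle$, we have
$$\begin{aligned}T_{11}&=(1-\tfrac1n)\hat\nu_1^2-\|\xi\|^2,\\ T_{12}&=(1-\tfrac2n)\hat\nu_1G_2-\textstyle\sum\xi^2s,\\ T_{22}&=G_2^2-\textstyle\sum\xi^2s^2-\tfrac2n\hat\nu_1G_3-\tfrac1{n^2}\hat\nu_1^2\|s\|^2,\\ T_{13}&=(1-\tfrac2n)\hat\nu_1G_3-\textstyle\sum\xi^2s^2+\tfrac1n\|\xi\|^2\|s\|^2.\end{aligned}$$

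The second, third and fourth cumulants of $\chi_k(y)$ are $c_2/n$, $c_3/n$ and $c_4/n$, where
$$c_2=1-\tfrac1n,\qquad c_3=c_2(1-\tfrac2n),\qquad c_4=c_2(1-\tfrac6n+\tfrac6{n^2}).$$
Additivity of cumulants gives
$$\mathbb E_f\|s\|^2=\mathbb E_f\|\xi\|^2=c_2\hat\mu_2,\qquad\mathbb E_fG_2=c_2\hat\nu_2,\qquad\mathbb E_fG_3=c_3\hat\nu_3,$$
$$\mathbb E_f\sum\xi^2s=c_3\hat\mu_3,\qquad\mathbb E_f\sum\xi^2s^2=c_4\hat\mu_4+\frac{c_2^2}n(\hat\mu_2^2+2\hat\nu_2^2).$$
For $k<l$, the variables $\langle\chi_k,\chi_l\rangle=\mathbb 1_{\{f_k=f_l\}}-1/n$ are uncorrelated, with variance $c_2/n$. Hence
$$\operatorname{Var}_fG_2=\frac{c_2}n(\hat\mu_2^2+\hat\nu_2^2-2\hat\mu_4),\qquad\operatorname{Cov}_f(\|\xi\|^2,\|s\|^2)=\frac{2c_2}n(\hat\nu_2^2-\hat\mu_4).$$

Substituting gives $\mathbb E_fT_{11}=c_2\hat\Delta_{11}$ and $\mathbb E_fT_{12}=c_3\hat\Delta_{12}$. In the other two statistics, the terms of order $\hat\mu_2^2/n$ cancel, and
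$$\mathbb E_fT_{ab}=\hat\Delta_{ab}+\frac{C_1\hat\Delta_{22}+C_2\hat\Delta_{13}+C_3\hat\mu_4}n+O\Big(\frac{\hat\mu_2^2+\hat\nu_1^2\hat\mu_2}{n^2}\Big).$$
The coefficients $C_i$ are bounded and depend only on $n,a,b$. By (8) and (9), the last term has expectation $O(\Lambda q^2/n^2)=O(\Lambda q_4/(n^2q))$. Applying (8) to the other terms proves the first assertion.

**Step 3. Power sums of the loads.** Put $\hat B_j=\hat\mu_j+n^{1-j/2}\hat\mu_2^{j/2}$. Applying (7) to the independent summands of $U_y$ gives $\mathbb E_f\sum|U_y|^j\lesssim\hat B_j$ for $j\ge2$. Also $\hat B_{ij}\le\hat B_j^{\,i}$, and $\|\hat B_j\|_r\lesssim B_j$ by (9).

Split $u\mapsto u^j$ into its two monotone parts, supported on $u\ge0$ and on $u\le0$. Apply (7) to each part across the bins, given $\hat t$. For $j\ge2$, this yields
$$\Big\|\sum U_y^j-\mathbb E_f\sum U_y^j\Big\|_r\lesssim\sqrt{B_{2j}}\le B_j,\tag{10}$$
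and likewise for $V$. Thus $M_j=\sum(U_y^j+V_y^j)$ satisfies $\|M_j\|_r\lesssim B_j$ for even $j$, including $j=0$ with the convention $B_0=n$.

We also have
$$qB_{2a-2}/n\lesssim B_{2a}\qquad(a=1,2,3).\tag{11}$$
This is immediate for $a\le2$. For $a=3$, use $qq_4/n\le(q_6\cdot q^3/n^2)^{1/2}$.

**Step 4. The variance.** By Hölder's inequality, $\|\phi_a\|^2\lesssim M_{2a}+\hat\nu_1^2M_{2a-2}/n^2$. By (8), (9) and (11), its $L^2$ norm is $O((1+\frac{\eta^2}{nq})B_{2a})$. Since $n^2q\ge1$, we have $(1+\frac{\eta^2}{nq})^2\lesssim\Lambda$. Therefore
$$\mathbb E\langle\phi_a,\phi_b\rangle^2\le\mathbb EW_{ab}\lesssim\Lambda B_{2a}B_{2b}.$$

It remains to bound $\operatorname{Var}(G_aG_b)$. Write $G_a=g_a+D_a$ with $g_a=\mathbb EG_a$. By (2) and (8), $g_a^2\lesssim(\eta^2/q)B_{2a}$. Since $G_2=\sum U^2-\sum V^2$, (9) and (10) give $\|D_a\|_4^2\lesssim B_{2a}$ for $a=1,2$.

For $a=3$, we have $G_3=\sum(U^3-V^3+U^2V-UV^2)$. Given $\hat t$, the vectors $U$ and $V$ are independent and centered, with covariance at most $(\hat\mu_2/n)I$. Each mixed sum therefore has conditional mean zero and conditional second moment $O(\hat\mu_2\hat B_4/n)$. With (9)–(11), this gives $\|\mathbb E_fD_3^2\|_2\lesssim B_6$.

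The variable $D_1$ depends only on $\hat t$. Cauchy–Schwarz now gives $\mathbb ED_a^2D_b^2\lesssim B_{2a}B_{2b}$ for every $(a,b)\in\mathcal I$. Finally,
$$\operatorname{Var}(G_aG_b)\lesssim g_a^2\,\mathbb ED_b^2+g_b^2\,\mathbb ED_a^2+\mathbb ED_a^2D_b^2\lesssim\Lambda B_{2a}B_{2b}.\qquad∎$$

## C Proof of Theorem 2

We use the standard properties of $d_H$. It is a metric, it does not increase under a common randomized map, and it is lower semicontinuous under weak convergence. Its square is subadditive over products. Also $\mathrm{TV}\le d_H$ and $d_H^2\le\min(2\,\mathrm{TV},\chi^2)$.

Put $\lambda=2^{h-C_0}/n$. We may assume that $\lambda\ge\sqrt n$, since otherwise the bound is trivial for large $C$. Take $E$ from Theorem 3, so that $H(E)\le h$.

**Step 1. A table with no direction.** Let $P^*$ be an $n\times n$ matrix of independent $\mathrm{Gamma}(\lambda,1)$ variables, divided by their sum. Its law is invariant under transposition. The sum of such Gamma variables is independent of their proportions. Hence the row marginal $p$ of $P^*$ is $\mathrm{Dir}(n\lambda,\dots,n\lambda)$. The normalized rows are i.i.d. $\mathrm{Dir}(\lambda,\dots,\lambda)$ and independent of $p$.

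**Step 2. A causal model close to it.** We have $\operatorname{Var}(np(x))\le1/(n\lambda)$. By Chebyshev's inequality and a union bound, $p$ violates Assumption 1 with probability $O_\rho(1/\lambda)$. Draw $p$ conditioned on Assumption 1, draw $f$ independently, and let
$$P_{xy}=p(x)\sum_ke_k\mathbb 1_{\{f(x,k)=y\}}.$$
The normalized rows of $P$ are independent copies of the vector in Theorem 3. Thus
$$\mathrm{TV}(P,P^*)\le C_0\sqrt n/\lambda+O_\rho(1/\lambda).$$

**Step 3. Testing.** By the triangle inequality, $\mathrm{TV}(P,P^\top)=O_\rho(n^{3/2}2^{-h})$. The law of $P$ is a mixture of admissible models $X\to Y$, and the law of $P^\top$ is a mixture of admissible models $Y\to X$. Any method has average error at least $\frac12(1-\mathrm{TV}(P,P^\top))$ on these two mixtures. This proves the bound on $R_\infty$.

For finite $N$, merge all but finitely many states of $E$ into one. This does not increase the entropy. It changes the law of the sample by at most $N$ times the merged mass, which can be made arbitrarily small. ∎

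## D Proof of Theorem 3

Throughout, $n$ is large, $\lambda\ge\sqrt n$ and $\theta=n\lambda$. All constants are absolute. Let $\Pi$ be the orthogonal projection onto the hyperplane $\{z:\sum_yz_y=0\}$. We use four kinds of random vectors in $\mathbb R^n$, taken independent whenever they are added.

- $\Gamma_\lambda$ has i.i.d. $\mathrm{Gamma}(\lambda,1)$ coordinates.
- $Z_v$ has i.i.d. $\mathcal N(0,v)$ coordinates.
- For a finite list $a=(a_k)$ of positive weights, $F_a=\sum_ka_k\mathbf 1_{Y_k}$ throws one ball for each entry into a uniform bin.
- $\tilde F_a$ throws an independent $\mathrm{Poisson}(1)$ number of balls for each entry. Its coordinates are i.i.d.

The next three lemmas are proved in Appendices E–G.

**Lemma 2.** *If $D\sim\mathrm{Dir}(\lambda,\dots,\lambda)$, then $d_H(\theta\,\Pi D,\ \Pi\Gamma_\lambda)\lesssim1/\lambda$.*

**Lemma 3.** *There is an absolute $\varepsilon\in(0,\frac14]$ with the following property. There are lists $a,a'$, each with $O(\theta)$ positive entries of size $O(1)$, such that $\sum_ka_k=(1-2\varepsilon)\theta$ and*
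$$d_H(\Gamma_\lambda,\ \tilde F_a+\varepsilon\Gamma_{2\lambda})\lesssim1/\lambda,\qquad d_H(\Gamma_\lambda,\ \tilde F_{a'}+Z_{\varepsilon\lambda})\lesssim1/\lambda.$$

**Lemma 4.** *If $\max_ka_k^2\le v$, then*
$$d_H\big(\Pi(\tilde F_a+Z_v),\ \Pi(F_a+Z_v)\big)\lesssim\frac{\sum_ka_k^4}{nv^2}.$$

**Step 1. One level.** Take $a$ from Lemma 3 at parameter $\lambda$, and take $a'$ from it at parameter $2\lambda$. Put $v=2\varepsilon^3\lambda$. Consider the sequence
$$\Gamma_\lambda,\qquad\tilde F_a+\varepsilon\Gamma_{2\lambda},\qquad\tilde F_a+\varepsilon\tilde F_{a'}+Z_v,\qquad F_a+\varepsilon\tilde F_{a'}+Z_v,\qquad F_a+\varepsilon\Gamma_{2\lambda}.$$
After projection by $\Pi$, consecutive terms are within $O(1/\lambda)$. The third comparison is Lemma 4, whose bound is $O(\theta/(n\lambda^2))=O(1/\lambda)$. The others follow from Lemma 3. Hence
$$d_H\big(\Pi\Gamma_\lambda,\ \Pi(F_a+\varepsilon\Gamma_{2\lambda})\big)\lesssim1/\lambda.\tag{12}$$

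**Step 2. Iteration.** For $j\ge0$, let $a^{(j)}$ be the list in (12) at parameter $2^j\lambda$. Give $E$ the probabilities $\varepsilon^ja_k^{(j)}/\theta$, indexed by $(j,k)$. Level $j$ has mass $(1-2\varepsilon)(2\varepsilon)^j$, and these masses sum to one.

Let $Q$ be the load vector of these weights, and put
$$S_J=\sum_{j<J}\varepsilon^jF_{a^{(j)}}+\varepsilon^J\Gamma_{2^J\lambda}.$$
By (12), $d_H(\Pi S_J,\Pi S_{J+1})\lesssim2^{-J}/\lambda$. Together with Lemma 2, this gives $d_H(\theta\,\Pi D,\Pi S_J)\lesssim1/\lambda$ for all $J$.

The last term of $S_J$ has expected total mass $(2\varepsilon)^J\theta$. So $S_J$ converges in distribution to $\theta Q$ as $J\to\infty$. Lower semicontinuity, and the injectivity of $\Pi$ on the simplex, give $d_H(D,Q)\lesssim1/\lambda$.

**Step 3. Entropy.** The level of $E$ is geometric with ratio at most $\frac12$, so it has bounded mean and entropy. Level $j$ has $O(2^j\theta)$ states. The chain rule gives $H(E)\le\log\theta+O(1)$. ∎

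## E Proof of Lemma 2

Write $\Gamma_\lambda=\tau\theta D$, where $\tau$ is independent of $D$, has mean one, and has density $g(t)\propto t^{\theta-1}e^{-\theta t}$. We must compare $z=n\Pi D$ with $\tau z$. On the hyperplane, $z$ has density $\pi(z)\propto\prod_y(1+z_y)_+^{\lambda-1}$, and $tz$ has density $\pi_t(z)=t^{1-n}\pi(z/t)$.

Taylor's formula gives
$$\mathbb E\pi_\tau-\pi=\int_0^\infty K(t)\,\partial_t^2\pi_t\,dt,\qquad K(t)=\begin{cases}\mathbb E(\tau-t)_+,&t>1,\\\mathbb E(t-\tau)_+,&t<1.\end{cases}$$
In both cases $K(t)\le\mathbb E[(\tau-1)\mathbb 1_{\{\tau>t\}}]=tg(t)/\theta$. The equality follows from $(tg)'=\theta(1-t)g$. By Cauchy–Schwarz and scaling,
$$\int\frac{(\mathbb E\pi_\tau-\pi)^2}{\mathbb E\pi_\tau}\,dz\le\int\frac{K(t)^2}{g(t)}\,\frac I{t^4}\,dt\le\frac{I\,\mathbb E\tau^{-2}}{\theta^2},\qquad I=\int\frac{(\partial_t^2\pi_t|_{t=1})^2}\pi\,dz.$$
Since $\mathbb E\tau^{-2}=O(1)$, it suffices to show that $I\lesssim n^2$.

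Let $\mathcal D=z\cdot\nabla$ and
$$S=-(n-1)-(\lambda-1)\sum_y\frac{z_y}{1+z_y}.$$
At $t=1$, differentiation gives $\partial_t\pi_t=S\pi=-\operatorname{div}(z\pi)$ and $\partial_t^2\pi_t=(S^2-S-\mathcal DS)\pi$. Using $\sum_yz_y=0$,
$$\mathcal DS=-(\lambda-1)\sum_y\frac{z_y}{(1+z_y)^2}=(\lambda-1)\sum_y\frac{z_y^2(2+z_y)}{(1+z_y)^2}.$$

We have $z_y=\mathbb E[\Gamma_\lambda(y)/\lambda-1\mid D]$, so $\|z_y\|_8\lesssim\lambda^{-1/2}$. For $\lambda\ge16$, the Beta moment formula gives
$$\mathbb E(1+z_y)^{-8}=\prod_{i=1}^8\frac{\theta-i}{n(\lambda-i)}\le2^8.$$
The inequalities of Hölder and Minkowski therefore yield $\|\mathcal DS\|_2\lesssim n$.

Finally, integrate by parts. The boundary terms vanish for $\lambda\ge16$, so
$$\mathbb ES^4=3\,\mathbb E[S^2\,\mathcal DS]\le3(\mathbb ES^4)^{1/2}\|\mathcal DS\|_2.$$
Thus $\mathbb ES^4\lesssim n^2$, and $I=\mathbb E(S^2-S-\mathcal DS)^2\lesssim n^2$. ∎

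## F Proof of Lemma 3

**Step 1. Matching cumulants.** Gauss–Laguerre quadrature provides distinct nodes $x_1,\dots,x_{13}>0$ and numbers $b_i>0$ with
$$\sum_ib_ix_i^j=\int_0^\infty u^{j-1}e^{-u}\,du=(j-1)!\qquad(1\le j\le13).$$
Here $b_i$ is the usual quadrature weight divided by $x_i$. The Jacobian in the nodes, $(jb_ix_i^{j-1})_{j,i}$, is a rescaled Vandermonde matrix and is invertible.

Put $K_i=\lfloor b_i\theta\rfloor$. By the implicit function theorem, for large $\theta$ and all $(m_j)$ in a fixed neighborhood of $((j-1)!)$, there are $u_i\in[x_i/2,2x_i]$ with
$$\sum_iK_iu_i^j=\theta m_j\qquad(1\le j\le13).$$
Take the list with $K_i$ copies of $u_i$. Each coordinate of its Poissonized load vector has $j$-th cumulant $\lambda m_j$.

For a small absolute $\varepsilon$, obtain $a$ from $m_j=(j-1)!(1-2\varepsilon^j)$, and obtain $a'$ from $m_j=(j-1)!-\varepsilon\mathbb 1_{\{j=2\}}$. Then $\sum_ka_k=(1-2\varepsilon)\theta$. The coordinates of $\Gamma_\lambda$, of $\tilde F_a+\varepsilon\Gamma_{2\lambda}$ and of $\tilde F_{a'}+Z_{\varepsilon\lambda}$ all have cumulants $\lambda(j-1)!$ for $j\le13$.

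**Step 2. Comparing densities.** The three coordinate laws are infinitely divisible, and their Lévy measures have 14th moment $O(\lambda)$. Standardize them to mean zero and variance one. By Taylor's theorem for $e^{itu}$, their characteristic exponents differ by $O(\lambda^{-6}t^{14})$ for every real $t$.

Each law has a Gamma or Gaussian component. This bounds the modulus of its characteristic function by
$$(1+\varepsilon^2t^2/\lambda)^{-\lambda/2}\le(1+\varepsilon^2t^2/16)^{-8}.$$
Use $|e^A-e^B|\le|A-B|\max(|e^A|,|e^B|)$ and Fourier inversion. The densities then differ uniformly by $O(\lambda^{-6})$.

By Chebyshev's inequality, each law has mass at most $\lambda^{-4}$ outside $[-\lambda^2,\lambda^2]$. The coordinate laws are thus within $O(\lambda^{-4})$ in total variation. For $n$ independent coordinates, $d_H^2\lesssim n\lambda^{-4}\le\lambda^{-2}$. ∎

## G Proof of Lemma 4

Replace the entries of the list one at a time. By the triangle inequality and data processing, it suffices to treat a single weight $a$. Put $b=a^2/v\le1$. We must show that $d_H^2\lesssim b^4/n^2$.

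**Step 1. The first-order terms agree.** Let $\varphi$ be the density of $\Pi Z_v$ on the hyperplane. Let $m$ be the law of $a\Pi\mathbf 1_Y$ for uniform $Y$, and let $A\psi=m*\psi-\psi$. The two densities to compare are $(I+A)\varphi$ and $e^A\varphi$. We have
$$e^A-I-A=\int_0^1(1-t)\,e^{tA}A^2\,dt.$$
The operator $e^{tA}$ is convolution with the probability measure $m_t=e^{-t}\sum_jt^jm^{*j}/j!$, and $m_t\le e\,m_1$ for $0\le t\le1$. Hence, by Cauchy–Schwarz,
$$\big((e^A-I-A)\varphi\big)^2\lesssim\big(m_1*|A^2\varphi|\big)^2\le(m_1*\varphi)\Big(m_1*\frac{(A^2\varphi)^2}\varphi\Big).$$
Dividing by $m_1*\varphi=e^A\varphi$ and integrating gives $d_H^2\lesssim\int(A^2\varphi)^2/\varphi$.

**Step 2. The second-order term.** For vectors $u,u'$ in the hyperplane,
$$\int\frac{\varphi(z-u)\,\varphi(z-u')}{\varphi(z)}\,dz=e^{\langle u,u'\rangle/v}.$$
Let $Y_1,Y_2,Y_1',Y_2'$ be independent and uniform on $[n]$, and put $g_{ij}=\exp\big(b(\mathbb 1_{\{Y_i=Y_j'\}}-\frac1n)\big)-1$. Expanding both copies of $A^2$ gives
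$$\int\frac{(A^2\varphi)^2}\varphi=\sum_{S,S'\subseteq\{1,2\}}(-1)^{|S|+|S'|}\ \mathbb E\prod_{i\in S,\,j\in S'}(1+g_{ij}).$$
Expand the products over edge sets of the complete bipartite graph $K_{2,2}$. By inclusion–exclusion, only edge sets that touch all four vertices survive. These are two matchings, four three-edge paths, and the four-cycle.

Write $g_{ij}=\zeta+\zeta'(\mathbb 1_{\{Y_i=Y_j'\}}-\frac1n)$, where
$$\zeta=e^{-b/n}\Big(1+\frac{e^b-1}n\Big)-1=O(b^2/n),\qquad\zeta'=e^{-b/n}(e^b-1)=O(b).$$
Given either endpoint, $g_{ij}$ has mean $\zeta$. A matching therefore contributes $\zeta^2$, and a path contributes $\zeta^3$.

The cycle contributes the trace of the fourth power of the $n\times n$ kernel divided by $n$. That matrix has the eigenvalue $\zeta$ once and the eigenvalue $\zeta'/n$ with multiplicity $n-1$. Altogether,
$$\int\frac{(A^2\varphi)^2}\varphi=2\zeta^2+4\zeta^3+\zeta^4+(n-1)\frac{\zeta'^4}{n^4}\lesssim\frac{b^4}{n^2}.\qquad∎$$
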